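# Approximating Finite-Precision Stacked Bidirectional RNNs with Delayed RNNs: The Optimal Exponent for Masked Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A delayed recurrent neural network (d-RNN) reads a sequence once and answers $d$ steps late. Experiments suggest that it can replace a stacked bidirectional RNN in masked language modeling, even though the latter sees the whole future. We prove such a guarantee and determine its optimal exponent. Suppose that symbols from a finite alphabet are masked independently at a fixed rate, and that the bidirectional network has finite precision, with $b$ bits in its backward states. For every $\gamma>0$, some single-layer d-RNN has expected excess loss at most $\mathrm{poly}(b)\,d^{-1/2+\gamma}$ per masked symbol, on every sequence of every length. No mixing, stationarity or stability is assumed. The exponent $1/2$ cannot be improved: one bidirectional layer with $O(\log d)$ bits can keep an advantage of order $d^{-1/2-\gamma}$ over every predictor with delay $d$. The upper bound follows from a new concentration inequality for posteriors under arbitrary priors. These results concern expressiveness. The d-RNN may be very wide, and we give no efficient way to find it.

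## 1. Introduction

Bidirectional recurrent networks (Schuster & Paliwal, 1997) use both sides of a position to make a prediction. This suits masked language modeling (Devlin et al., 2019), and backward recurrences have recently returned in diffusion language models (Chen et al., 2026; Zhang et al., 2026). Their drawback is that they must wait for the end of the input.

Turek et al. (2020) studied a streaming alternative, the d-RNN. They proved that it contains stacked unidirectional RNNs, and asked under what conditions it can approximate a bidirectional network. On masked character prediction, their delay-8 model reached 0.706 bits per character, against 0.677 for a stacked bidirectional LSTM. Direct simulation cannot account for this in general, since even a tiny backward state can make every output depend on the last input.

One way to justify a bounded delay is to assume that the data forget. Fixed-lag smoothing of hidden Markov models is analyzed in this way (e.g., Lember, 2009). For next-symbol prediction, Sharan et al. (2018) removed the need for mixing: a window of length $d$ has excess loss at most $I/d$, where $I$ is the mutual information between past and future. Their result concerns unmasked causal prediction, and its hypothesis is on the source.

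Another line of work treats individual sequences. Weissman et al. (2005) compete with sliding-window denoisers. Closest to our setting, Ordentlich (2020) uses extra randomization to compete with two arbitrary denoisers on the binary symmetric channel, without a delay constraint. A bidirectional network can likewise be viewed as $2^b$ denoisers, one for each message arriving from the future. In a stack, however, that message can depend on the mask in the very region being predicted. We show that counting the messages at one position cannot give a rate better than $d^{-1/3}$.

In this paper we use the fact that a recurrent network has a bottleneck at *every* position. We prove that any finite-precision stacked bidirectional network is matched on masked prediction by a sufficiently wide d-RNN, up to $\mathrm{poly}(b)\,d^{-1/2+\gamma}$, with no condition on the data. We then show that $1/2$ is the optimal exponent, already for one layer.

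## 2. Background

Fix an alphabet $\Sigma$ of size $q\ge2$ and a mask rate $p\in(0,1)$. Given $x\in\Sigma^T$, the input $y$ is obtained by replacing each symbol with `[MASK]` independently with probability $p$. A model $\mathsf M$ outputs a distribution $P_t$ on $\Sigma$ for each position. Its loss, in bits per masked character, is

$$
\mathcal L(\mathsf M,x)=\frac1{pT}\;\mathbb E\sum_{t\text{ masked}}-\log_2P_t(x_t). \tag{1}
$$

The expectation is over the mask only.

A stacked bidirectional RNN with $k$ layers is given by $h^{(0)}_t=y_t$ and

$$
\overrightarrow h^{(i)}_t=F_i\big(\overrightarrow h^{(i)}_{t-1},h^{(i-1)}_t\big),\qquad
\overleftarrow h^{(i)}_t=G_i\big(\overleftarrow h^{(i)}_{t+1},h^{(i-1)}_t\big),\qquad
h^{(i)}_t=\big(\overrightarrow h^{(i)}_t,\overleftarrow h^{(i)}_t\big). \tag{2}
$$

The initial states are fixed. The output $P_t$ is a function of $h^{(k)}_t$ and has positive entries. We assume *finite precision*, meaning that all states lie in finite sets. The cells and the readout are otherwise arbitrary, so LSTM, GRU and state-space cells are included. The *backward memory* $b$ is the number of bits needed to store $\overleftarrow h^{(1)}_t,\dots,\overleftarrow h^{(k)}_t$.

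A d-RNN is a single recurrent layer,

$$
\hat h_t=\mathrm{ReLU}(W_h\hat h_{t-1}+W_xy_t+b_h),\qquad
P_t=\mathrm{softmax}(W_o\hat h_{t+d}+b_o), \tag{3}
$$

with one-hot inputs followed by $d$ copies of `[NULL]`. More generally, a *predictor with delay $d$* is any rule for which $P_t$ depends only on $y_{\le t+d}$.

## 3. Delay in Place of Bidirectionality

### 3.1. Stacked Bidirectional RNNs Are Matched by d-RNNs

A d-RNN cannot always reproduce the outputs of a bidirectional network. Our main theorem says that it can nevertheless predict almost as well.

**Theorem 1.** *For every $q$, $p$ and $\gamma>0$ there is a constant $C$ with the following property. Let $\mathsf B$ be a finite-precision stacked bidirectional RNN with backward memory $b$, and let $d\ge1$. There is a d-RNN $\mathsf D$ with delay $d$ such that, for every $T$ and every $x\in\Sigma^T$,*

$$
\mathcal L(\mathsf D,x)\le \mathcal L(\mathsf B,x)+C\,(b+1)^C\,d^{-1/2+\gamma}.
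$$

*Proof.* See Appendix A. ∎

Thus excess loss $\varepsilon$ needs delay only $\mathrm{poly}(b)\,\varepsilon^{-2-\gamma}$, for any fixed $\gamma>0$. The bound does not involve the forward memory, and depth enters only through $b$. Since it holds for each sequence, it also holds for every data distribution.

The bound comes from one property of the architecture. Let $\mathcal H(y_{\le t})$ be the set of outputs $(P_1,\dots,P_t)$ obtained by running $\mathsf B$ on $y_{\le t}$ with all possible initial backward states.

**Lemma 1.** *The set $\mathcal H(y_{\le t})$ has at most $2^b$ elements. It contains the first $t$ outputs of $\mathsf B$ on every input extending $y_{\le t}$, and the first $t$ entries of every element of $\mathcal H(y_{\le t+1})$.*

*Proof.* By induction over the layers in (2), all states at positions up to $t$ are determined by $y_{\le t}$ and the backward states at position $t+1$. ∎

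### 3.2. Concentration of the Posterior

By a minimax argument, it is enough to consider a random word $X\in\Sigma^n$ with a known but arbitrary law. Let $Y$ be its masked version. We must show that the best candidate in $\mathcal H(Y)$, chosen in hindsight, gains little over the Bayes predictor.

A *test* is a set $A$ of pairs $(j,a)$, with $j$ a masked position and $a\in\Sigma$. Its *count* is

$$
Z(A)=\#\{j:(j,X_j)\in A\}.
$$

A *nested family of size $N$* assigns to every masked prefix $y_{\le t}$ a list $\mathcal A(y_{\le t})$ of $N$ tests on positions up to $t$, with repetitions allowed. We require that every test in $\mathcal A(y_{\le t+1})$, restricted to positions up to $t$, belongs to $\mathcal A(y_{\le t})$.

**Theorem 2.** *For every $q$, $p$ and $\gamma>0$ there is a constant $C$ such that, for every $n$, every law of $X\in\Sigma^n$ and every nested family of size $N$,*

$$
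\mathbb E\max_{A\in\mathcal A(Y)}\Big(\sqrt{Z(A)}-\sqrt{\mathbb E[Z(A)\mid Y]}\Big)^2\le C\,(1+\ln N)^C\,n^{1/2+\gamma}.
$$

*Proof.* See Appendix B. ∎

The proof uses *sketches*, which are noisy records of all the counts in an interval. The cost of a sketch is the information it carries about $X$. Revealing slightly fewer than $\sqrt n$ additional symbols estimates all counts well, yet barely changes the law of the mask. Such a sample therefore carries only a small fraction of the information in any sketch made *before* the interval was masked. Nesting lets us make the sketches that early. Consecutive sketches then share little information, and redrawing them gives a much cheaper sketch of their union. Repeating this drives the cost almost to zero, at which point the counts are nearly determined by $Y$.

Measuring the information gained from extra revealed symbols is the idea behind the area theorem (Ashikhmin et al., 2004) and the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). The redrawing step uses tangent sequences and a self-normalized inequality (de la Peña, 1999). Austin (2020) develops the related principle that weak total correlation leads to concentration. Our contribution is the recursion that combines these ideas with nesting.

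Nesting is essential, even when $N=1$. Take $\sqrt m$ independent blocks of length $m$, so that $n=m^{3/2}$. Each block encodes $\kappa=\lfloor(1-p)m\rfloor$ uniform bits with its own known random binary matrix. A block has exactly $\kappa-1$ visible symbols with probability $\Omega(m^{-1/2})$. Their rows are then independent with probability at least $1/2$. This leaves two completions, which differ at each masked position independently with probability $1/2$. Hence, for some choice of matrices, with constant probability a block has two equally likely completions at distance $\Omega(m)$.

Taking one completion as the test makes the left side of Theorem 2 of order at least $n^{2/3}$. Likewise, one bit of advice saves $\Omega(n^{2/3})$ bits of loss. This is the $d^{-1/3}$ barrier mentioned in the introduction.

### 3.3. Complexity

The d-RNN in Theorem 1 takes $T+d$ steps, and its size does not depend on $T$. It is not small. If $\mathsf B$ has $a$ bits of forward state, our construction has width at most $2^{a2^b}(q+2)^{O(d)}$. The power of $b$ that the proof gives in Theorem 1 is $O(\gamma^{-2})$. The theorem therefore describes how much lookahead is needed in principle. It does not predict the very short delays that work on natural text.

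## 4. Limits of Delayed Networks

### 4.1. Recursive Secret Sharing

Next we show that the exponent in Theorem 1 is optimal.

**Theorem 3.** *For every $q$, $p$ and $\gamma\in(0,1/2)$ there are $c,C>0$ such that the following holds for all large $d$. There are a one-layer bidirectional RNN $\mathsf B$, with at most $C\log d$ bits of state in both directions together, and a random sequence $X$, such that every predictor $\mathsf D$ with delay $d$ satisfies*

$$
\mathbb E\,\mathcal L(\mathsf D,X)\ge\mathbb E\,\mathcal L(\mathsf B,X)+c\,d^{-1/2-\gamma}.
$$

*Proof.* See Appendix C. ∎

The sequence shares one secret bit among $\Theta(d)$ positions and discloses it much later. On average, the disclosure determines about $d^{1/2-\gamma}$ masked symbols or more that were otherwise uniformly random. The construction combines recursive amplification (Valiant, 1984) with recursive secret sharing (Benaloh & Leichter, 1990).

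Together, Theorems 1 and 3 show that **the supremum of the exponents $\alpha$ for which excess loss $\mathrm{poly}(b)\,d^{-\alpha}$ can always be guaranteed is exactly $1/2$.** This is true both for one bidirectional layer and for arbitrary stacks.

### 4.2. Copying and Tagging

Two simple tasks show why the hypotheses are needed. First, take a uniform word of length $d$, followed by $d$ constant symbols and a second copy of the word. A network with $O(d)$ bits can store the input and gain $\Omega(1)$ over every predictor with delay $d$. Some dependence on $b$ is therefore unavoidable.

Second, consider a tagging task on uniform bits in which every label equals the last input. Three backward states solve it, while a delayed predictor must guess all but the last $d+1$ labels. Theorem 1 thus does not extend to arbitrary labeling tasks. In masked prediction every target might have been visible, and the proof relies on this.

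## 5. Conclusions

For masked prediction at a fixed rate, a sufficiently wide d-RNN can approach the loss of any finite-precision stacked bidirectional RNN on every sequence. The required delay is polynomial in the backward memory and independent of the sequence length. Among guarantees polynomial in that memory, the optimal exponent of the delay is $1/2$. The optimal power of $b$ remains open, as do conditions under which the delayed network can also be small.

## References

- Ashikhmin, A., Kramer, G., and ten Brink, S. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- Austin, T. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- Benaloh, J. and Leichter, J. Generalized secret sharing and monotone functions. *CRYPTO '88*, 1990.
- Chen, Y., et al. Bifocal diffusion language models: asymmetric bidirectional context for parallel generation. arXiv:2606.27732, 2026.
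- de la Peña, V. H. A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*, 1999.
- Devlin, J., Chang, M.-W., Lee, K., and Toutanova, K. BERT: pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.
- Lember, J. On approximation of smoothing probabilities for hidden Markov models. arXiv:0910.4636, 2009.
- Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Ordentlich, E. Denoising as well as the best of any two denoisers. arXiv:2007.05905, 2020.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Schuster, M. and Paliwal, K. K. Bidirectional recurrent neural networks. *IEEE Trans. Signal Process.*, 1997.
- Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. *STOC*, 2018.
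- Shepherdson, J. C. The reduction of two-way automata to one-way automata. *IBM J. Res. Dev.*, 1959.
- Turek, J. S., Jain, S., Vo, V. A., Capotă, M., Huth, A. G., and Willke, T. L. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. *ICML*, 2020. arXiv:1909.00021.
- Valiant, L. G. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Universal discrete denoising: known channel. *IEEE Trans. Inf. Theory*, 2005.
- Zhang, J., Long, Y., Li, P., Zeng, Z., and Chen, X. Solving one problem with another: linear-cost diffusion for long-context language modeling. arXiv:2612.05460, 2026.

## A. Theorem 1 Proof

In Appendices A and B, logarithms are natural. Constants may depend on $q$, $p$ and $\gamma$. Put $n=d+1$ and divide the input into consecutive windows of length $n$.

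**Summarizing the past.** We use the table construction of Shepherdson (1959). For a masked prefix $w$, let $\tau_w$ map each vector of incoming backward states to the resulting forward states at the end of $w$. There are finitely many such tables.

The forward state of layer $i$ depends only on the incoming backward states of layers below $i$. Hence, given $\tau_w$, a continuation $y$, and the backward states entering $y$ from the right, we can compute all states on $y$ one layer at a time. It follows that $\tau_w$ and $y$ determine $\tau_{wy}$, as well as the restriction of $\mathcal H(wy)$ to the positions of $y$.

Fix a table. From now on, positions are numbered within the window, and $\mathcal H(y_{\le t})$ denotes this restricted set. It still has the properties in Lemma 1.

**Regret under a prior.** Let $X\in\Sigma^n$ have any law. Write $\pi_j(a)=\Pr(X_j=a\mid Y)$. Sums over $j$ run over masked positions.

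Mix each candidate's distributions with the uniform distribution, giving the latter weight $1/n$. This increases each candidate's total loss by at most $2$, and makes all its probabilities at least $1/(qn)$. For these smoothed candidates, set

$$
\mathrm{KL}(h)=\sum_j\mathrm{KL}(\pi_j\,\|\,h_j).
$$

Let $h^0\in\mathcal H(Y)$ minimize this quantity. For a candidate $h$, put $v_j(a)=\ln\big(h_j(a)/h^0_j(a)\big)$ and

$$
\xi(v)=\sum_j\Big(v_j(X_j)-\sum_a\pi_j(a)v_j(a)\Big).
$$

Then

$$
\sum_j\ln\frac{h_j(X_j)}{\pi_j(X_j)}
=\xi(v)-\mathrm{KL}(h)+\Big[\mathrm{KL}(h^0)+\sum_j\ln\frac{h^0_j(X_j)}{\pi_j(X_j)}\Big]. \tag{A.1}
$$

The bracket does not depend on $h$ and has mean zero.

Let $\Lambda=2+\ln(qn)$. We use the elementary inequality $u-1+e^{-u}\ge u^2/(2+\max(u,0))$. Applying it to $u=\ln(\pi_j(a)/h_j(a))$, for $\pi_j(a)>0$, gives

$$
\sum_{j,a}\pi_j(a)\ln^2\frac{\pi_j(a)}{h_j(a)}\le\Lambda\,\mathrm{KL}(h).
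$$

The same holds for $h^0$, and $\mathrm{KL}(h^0)\le \mathrm{KL}(h)$. Therefore

$$
\sum_{j,a}\pi_j(a)v_j(a)^2\le4\Lambda\,\mathrm{KL}(h). \tag{A.2}
$$

Expand $|v_j(a)|\le\Lambda$ in binary. Keep the digits $2^s$ with $1/(2n)<2^s\le\Lambda$, of which there are $L=O(\ln n)$. Let $A_s^\pm$ consist of the pairs $(j,a)$ for which $v_j(a)$ has sign $\pm$ and digit $s$ equals one. Coordinatewise,

$$
\Big|v-\sum_s2^s\big(\mathbf 1_{A_s^+}-\mathbf 1_{A_s^-}\big)\Big|\le\frac1n,
\qquad \sum_{s,\pm}4^s\mathbf 1_{A_s^\pm}\le v^2 .
$$

Form these tests for every ordered pair of candidates and every prefix. They are defined coordinate by coordinate, so Lemma 1 makes them a nested family of size $N=2L\cdot4^b$.

Let $\Delta^2$ be the maximum in Theorem 2 for this family, and write $\pi(A)=\mathbb E[Z(A)\mid Y]$. Every test satisfies $|Z(A)-\pi(A)|\le2\Delta\sqrt{\pi(A)}+\Delta^2$. By Cauchy–Schwarz and (A.2),

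$$
\begin{aligned}
\xi(v)&\le2\Delta\sum_{s,\pm}2^s\sqrt{\pi(A_s^\pm)}+4\Lambda\Delta^2+2\\
&\le2\Delta\sqrt{8L\Lambda\,\mathrm{KL}(h)}+4\Lambda\Delta^2+2\\
&\le\mathrm{KL}(h)+12L\Lambda\Delta^2+2 .
\end{aligned}
$$

Substitute this into (A.1), maximize over $h$, and take expectations. Smooth $\pi$ in the same way as the candidates. Its expected total loss then exceeds that of the best original candidate, chosen in hindsight, by at most

$$
12L\Lambda\,\mathbb E\Delta^2+6\le \Gamma:=C(b+1)^Cn^{1/2+\gamma}. \tag{A.3}
$$

Here we used Theorem 2 with $\gamma/2$ and absorbed the powers of $\ln n$.

**Removing the prior.** Consider all rules $g$ that map a masked window to $n$ distributions with entries at least $1/(qn)$. They form a compact convex set. For $x\in\Sigma^n$, let $\mathrm{reg}(g,x)$ be the expectation over the mask of the total loss of $g$ minus the least total loss in $\mathcal H(y)$. This is continuous and convex in $g$. The convex–concave minimax theorem and (A.3) give

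$$
\min_g\max_x\mathrm{reg}(g,x)=\max_{\text{law of }X}\ \min_g\ \mathbb E\,\mathrm{reg}(g,X)\le\Gamma .
$$

Choose such a rule for each table.

The predictor maintains the table and applies the corresponding rule to each complete window. This requires delay $n-1=d$. If the last window is incomplete, the predictor sees `[NULL]` in time and outputs the exact predictions of $\mathsf B$ there.

The mask in a window is independent of the preceding table. The true outputs of $\mathsf B$ are among the candidates, whatever the later input is. Thus the expected total excess loss is at most $(T/n)\Gamma$. Dividing by $pT\ln2$ gives the claimed bound.

**Realization as a d-RNN.** The predictor stores one table and at most two windows, so it is a finite automaton. Let $\delta$ be its transition function. Following Minsky (1967), use one unit for each pair of a state $s$ and an input symbol $a$:

$$
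\hat h_t(s,a)=\mathrm{ReLU}\Big(\sum_{\delta(s',a')=s}\hat h_{t-1}(s',a')+\mathbf 1[y_t=a]-1\Big).
$$

One extra unit, active only at time zero, is included in the sum when $s$ is the initial state. Exactly one unit is active at each time. Take its output weights to be the logarithms of the required probabilities. This is a network of the form (3). ∎

## B. Theorem 2 Proof

Choose an integer $J\ge4/\gamma$ and put $H=7J^2$. We may assume $n=K^H$, where the integer $K\ge7$ exceeds any required constant. To arrange this, append deterministic symbols and leave the tests unchanged. This increases $n$ by at most a constant factor. Set

$$
\theta=n^{-1/J},\qquad r=\theta\sqrt{\frac{1-p}{pn}},\qquad\beta=\ln(4Nn^4),\qquad\lambda=2\sqrt{\beta/r}.
$$

We take $K$ large enough that $r\le1$ and $\ln q\le n$. In particular, $\lambda\ge1$.

Partition $\{1,\dots,n\}$ as a complete $K$-ary tree of intervals. Let $Q$ be a node with right endpoint $c$. The *tests of $Q$* are the restrictions to $Q$ of the tests in $\mathcal A(Y_{\le c})$. By nesting, a test of $Q$ restricts to a test of each child. If that restriction occurs several times in the child's list, we use the first occurrence.

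A *sketch* of $Q$ is a random vector $z\in\{0,\dots,|Q|\}^N$, with one entry $z(A)$ for each test. It must be generated from $(X,Y_{\le c})$ and fresh randomness. It is *$\mu$-accurate* when

$$
\big|\sqrt{z(A)}-\sqrt{Z(A)}\big|\le\mu\quad\text{for every test }A\text{ of }Q.
$$

Its *cost* is the mutual information $I(z;X\mid Y_{\le c})$. A *$(\mu,\rho,\eta)$-sketch* has cost at most $\rho$ and is $\mu$-accurate with probability at least $1-\eta$.

Two facts will be used repeatedly. Conditioning on a longer prefix cannot increase the cost, because for $c'\ge c$,

$$
I(z;X\mid Y_{\le c'})\le I(z;X,Y_{c+1},\dots,Y_{c'}\mid Y_{\le c})=I(z;X\mid Y_{\le c}). \tag{B.1}
$$

Also, sketches made with independent randomness are conditionally independent given $X$ and any prefix of $Y$ covering their intervals. Their joint cost is therefore at most the sum of their costs.

A *sample* of $Q$ is $S=(R,X_R)$, where $R$ contains each masked position of $Q$ independently with probability $r$.

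**Lemma 2.** *Let $Q=\{a+1,\dots,a'\}$ and $c\ge a'$. Let $\sigma$ be a finite random variable generated from $(X,Y_{\le a})$ and fresh randomness. Then a fresh sample $S$ of $Q$ satisfies*

$$
I(\sigma;S\mid Y_{\le c})\le\theta\,I(\sigma;X\mid Y_{\le a}).
$$

*Proof.* Let $W$ be the part of $Y_{\le c}$ outside $Q$. For a fixed set $O\subseteq Q$, put $\phi(O)=I(\sigma;X_O\mid W)$. As in (B.1),

$$
0\le\phi(O)\le I(\sigma;X\mid Y_{\le a}).
$$

Now let $O$ be the random set of visible positions in $Q$. The pair $(O,R)$ is independent of $(\sigma,X,W)$. The chain rule gives

$$
I(\sigma;S\mid Y_{\le c})=\mathbb E\,\phi(O\cup R)-\mathbb E\,\phi(O).
$$

The sets $O\cup R$ and $O$ have product laws, with inclusion probabilities $1-p+pr$ and $1-p$. Bounding each coordinate's relative entropy by its $\chi^2$ divergence, the relative entropy of the first law with respect to the second is at most

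$$
n\,\frac{(pr)^2}{p(1-p)}=\theta^2.
$$

By Pinsker's inequality, their total variation distance is at most $\theta$. ∎

The next lemma lets us assume that a sketch depends on $X$ only through a sample.

**Lemma 3.** *Suppose that a node $Q$ with right endpoint $c$ has a $(\mu,\rho,\eta)$-sketch. Then it has a $(\mu+\lambda,\rho,\eta+n^{-4})$-sketch generated from only $Y_{\le c}$, a sample $S$ of $Q$, and fresh randomness.*

*Proof.* Draw $\tilde X$ from the law of $X$ given $(Y_{\le c},S)$, and apply the original sketch to $(\tilde X,Y_{\le c})$. The triples $(\tilde X,Y_{\le c},S)$ and $(X,Y_{\le c},S)$ have the same law. By data processing, the new cost is at most $\rho$. Except with probability $\eta$, the new sketch is $\mu$-accurate for the counts $\tilde Z$ of $\tilde X$.

For a binomial variable $V$ with mean $\nu$, the Chernoff bound and the inequality $v\ln(v/\nu)-v+\nu\ge(\sqrt v-\sqrt\nu)^2$ give

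$$
\Pr\big(|\sqrt V-\sqrt\nu|>\sqrt\beta\big)\le2e^{-\beta}.
$$

Let $V_A$ be the count of $A$ on the sampled positions. Given $(X,Y_{\le c})$, it is binomial with mean $rZ(A)$. Hence $\sqrt{V_A/r}$ is within $\lambda/2$ of $\sqrt{Z(A)}$ for all tests, except with probability $2Ne^{-\beta}$. By equality in law, the same holds with $\tilde Z(A)$ in place of $Z(A)$. The triangle inequality and $4Ne^{-\beta}=n^{-4}$ finish the proof. ∎

We now combine coarse and fine sketches of the children. The cost of the fine sketches is multiplied by the small factor $\theta$.

**Lemma 4.** *Let $\mu\ge\lambda\sqrt K$ and $\eta\ge n^{-3}$. Suppose that each child of $Q$ has a $(\mu,\rho,\eta)$-sketch and a $(\mu/\sqrt K,\rho',\eta)$-sketch. Then $Q$ has a*

$$
\big(10\sqrt\beta\,\mu,\ \ 2K^2\rho+K^2\theta\rho',\ \ 7K\eta\big)\text{-sketch}.
$$

*Proof.* In this proof, $Y$ denotes the prefix ending at the right endpoint of $Q$. Number the children from left to right. Let $u=(u_1,\dots,u_K)$ be their coarse sketches. Apply Lemma 3 to the fine sketches, with samples $S_i$, to obtain $(2\mu/\sqrt K,\rho',2\eta)$-sketches $z=(z_1,\dots,z_K)$. Use independent randomness for all $2K$ sketches.

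For each $i$, use fresh randomness to draw $z_i'$ from the conditional law of $z_i$ given $(Y,u,z_{<i})$. For a test $A$ of $Q$ with restrictions $A_1,\dots,A_K$, put

$$
U(A)=\sum_iz_i(A_i),\qquad U'(A)=\sum_iz'_i(A_i).
$$

The new sketch is $U'$.

*Cost.* Given $(Y,u,z)$, the $z_i'$ are independent of one another and of $X$. Moreover, $z_i'$ depends on $z$ only through $z_{<i}$, with the same conditional law as $z_i$. Thus

$$
\begin{aligned}
I(U';X\mid Y)&\le I(u;X\mid Y)+I(z';z\mid Y,u)\\
&\le K\rho+\sum_iI(z_i;z_{<i}\mid Y,u).
\end{aligned}
$$

By the chain rule and data processing,

$$
\begin{aligned}
I(z_i;z_{<i}\mid Y,u)&\le I(z_i;z_{<i}\mid Y)+I(u;z_{\le i}\mid Y)\\
&\le I(S_i;z_{<i}\mid Y)+I(u;X\mid Y).
\end{aligned}
$$

The vector $z_{<i}$ is generated from $X$ and the prefix before child $i$, and has cost at most $K\rho'$. By Lemma 2, the last line is at most $\theta K\rho'+K\rho$. Summing over $i$ gives the stated cost.

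*Accuracy.* Except with probability $3\eta$, both $u_i$ and $z_i$ have their stated accuracy. Since $K\ge4$, their square roots then differ by at most $2\mu$ in every entry. The pair $(u_i,z_i')$ has the same law as $(u_i,z_i)$, so it satisfies the same bound except with probability $3\eta$. Exclude all these events, at a total probability of at most $6K\eta$.

Fix an index in the list of tests of $Q$, and let $A$ be that test. The triangle inequality in $\mathbb R^K$ gives

$$
\big|\sqrt{U(A)}-\sqrt{Z(A)}\big|\le\sqrt K\cdot\frac{2\mu}{\sqrt K}=2\mu. \tag{B.2}
$$

Put $e_i=z_i(A_i)-z_i'(A_i)$. The square roots of these two entries differ by at most $4\mu$, so

$$
\sum_ie_i^2\le32\mu^2\big(U(A)+U'(A)\big). \tag{B.3}
$$

We next bound $\sum_ie_i$ on the full probability space. Given $(Y,u,z_{<i},z'_{<i})$, the test is known, and $z_i,z_i'$ are independent with the same law. Hence $e_i$ is conditionally symmetric. Since $\cosh x\le e^{x^2/2}$, iterated conditioning gives

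$$
\mathbb E\exp\Big(s\sum_ie_i-\frac{s^2}2\sum_ie_i^2\Big)\le1\qquad(s\in\mathbb R).
$$

For each integer $1\le w\le2n$, Markov's inequality with $s=\pm\sqrt{\beta/w}/(4\mu)$ yields

$$
\Pr\Big(\Big|\sum_ie_i\Big|>8\mu\sqrt{\beta w},\ \ \sum_ie_i^2\le32\mu^2w\Big)\le2e^{-\beta}.
$$

Exclude these events for all tests and all $w$. Their total probability is at most $4Nne^{-\beta}=n^{-3}\le\eta$.

Taking $w=U(A)+U'(A)$ and using (B.3), we obtain

$$
\big|\sqrt{U(A)}-\sqrt{U'(A)}\big|\le8\sqrt\beta\,\mu .
$$

This also holds trivially when $w=0$. With (B.2), it gives accuracy $10\sqrt\beta\,\mu$. The total failure probability is at most $7K\eta$. ∎

*Proof of Theorem 2.* We claim that, for $0\le\ell\le7J$, every node of height $t$ has a sketch with parameters

$$
\mu_{\ell,t}=\lambda K^{\ell/2}(10\sqrt\beta)^t,\qquad
\rho_{\ell,t}=n^2(3K^2)^t\theta^\ell,\qquad
\eta_t=(7K)^tn^{-3}.
$$

For $\ell=0$, use the exact counts, whose cost is at most $n\ln q\le n^2$. For $t=0$, use the zero vector. It has cost zero and is $1$-accurate.

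Otherwise, apply Lemma 4 to the children's sketches with indices $(\ell,t-1)$ and $(\ell-1,t-1)$. Its hypotheses hold because $\mu_{\ell,t-1}/\sqrt K=\mu_{\ell-1,t-1}\ge\lambda$. The resulting cost is at most

$$
2K^2\rho_{\ell,t-1}+K^2\theta\rho_{\ell-1,t-1}=\rho_{\ell,t}.
$$

The other two parameters also match, so the claim follows by induction on $t$.

At the root, take $t=H$ and $\ell=7J$. Since $K\ge7$, we get a sketch $z$ with cost at most $n^{-2}$, failure probability at most $1/n$, and

$$
\mu^2=4\beta\,(100\beta)^H\sqrt{\frac p{1-p}}\;n^{1/2+2/J}. \tag{B.4}
$$

Given $Y$, draw $X'$ and $X''$ from the posterior, independently of each other and of $z$. By Pinsker's inequality, the law of $(z,X',Y)$ is within total variation $1/n$ of the law of $(z,X,Y)$. The same holds for $X''$. Hence $z$ is $\mu$-accurate for both words except with probability $4/n$. All counts are at most $n$, so

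$$
\mathbb E\max_A\big(\sqrt{Z'(A)}-\sqrt{Z''(A)}\big)^2\le4\mu^2+4 .
$$

The maximum is convex in the vector of counts $Z''$. Jensen's inequality lets us replace $Z''(A)$ by $\mathbb E[Z(A)\mid Y]$. Finally, use (B.4), the bound $2/J\le\gamma/2$, and $(\ln n)^{H+1}=O(n^{\gamma/2})$. ∎

## C. Theorem 3 Proof

We use two symbols of $\Sigma$, identified with $\mathbb F_2$.

**A sharing gate.** A gate consists of vectors $g_1,\dots,g_M\in\mathbb F_2^\kappa$. To share a bit $s$, draw $u\in\mathbb F_2^\kappa$ uniformly subject to $u_1=s$, and output the shares $\langle g_i,u\rangle$. A set of shares determines $s$ if the span of its vectors contains the first basis vector. Otherwise, its law does not depend on $s$. Let $f(\rho)$ be the probability of the second case when shares are erased independently at rate $\rho$.

Put $\alpha=\min(p,1-p,1/36)$. We claim that, for all large $M$ and every $\rho\in[\alpha,1-\alpha]$, some gate satisfies

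$$
f'(\rho)\ge\sqrt M/3,\qquad f(\rho)\in[\alpha,1-\alpha]. \tag{C.1}
$$

Fix $\kappa=\lfloor(1-\rho)M\rfloor$ and choose the vectors independently and uniformly. Let $a(j)$ be the probability that the span of $j$ such vectors contains the first basis vector. This is nondecreasing in $j$. A union bound over subset sums gives $a(\kappa-2)\le1/4$. A union bound over hyperplanes gives $a(\kappa+2)\ge3/4$. With $V\sim\mathrm{Bin}(M-1,1-\rho)$, the local limit theorem gives

$$
\mathbb E f'(\rho)=M\,\mathbb E\big[a(V+1)-a(V)\big]\ge\frac{1-o(1)}2\sqrt{\frac M{2\pi\rho(1-\rho)}},
$$

uniformly for $\rho\in[\alpha,1-\alpha]$. Hence some gate has

$$
f'(\rho)\ge\frac16\sqrt{\frac M{\rho(1-\rho)}}\ge\frac{\sqrt M}3.
$$

On the other hand, $\rho(1-\rho)f'(\rho)$ is the covariance between the failure indicator and the number of erasures. Cauchy–Schwarz therefore forces $f(\rho)(1-f(\rho))\ge1/36$. This proves (C.1).

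**The sequence.** Fix such an $M$ with $M^\gamma\ge3$. Let $n=M^L$ be the least power of $M$ that is at least $d$. Starting from $\rho_0=p$, choose for $t=1,\dots,L$ a gate whose function $f_t$ satisfies (C.1) at $\rho_{t-1}$, and set $\rho_t=f_t(\rho_{t-1})$.

Place a uniform bit $s$ at the root of a complete $M$-ary tree of height $L$. Each node of height $t$ shares its bit among its children, using gate $t$ and independent randomness. The sequence $X$ consists of the $n$ leaves in order, then $n$ zeros, then $s$. Thus $T=2n+1$.

By induction on height, the visible leaves of a subtree either determine its root bit or have a law that does not depend on that bit. Which case holds depends only on the mask in that subtree. Accordingly, give each subtree the *status* $0$, $1$ or unknown. At mask rate $\rho$, the root is unknown with probability $F(\rho)=f_L\circ\dots\circ f_1(\rho)$. By (C.1),

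$$
F'(p)\ge(\sqrt M/3)^L\ge n^{1/2-\gamma}.
$$

**The advantage.** Call a leaf *pivotal* if the other visible leaves do not determine $s$, but do so once that leaf is added. The Margulis–Russo formula, obtained by differentiating one mask probability at a time, says that the expected number of pivotal leaves is $F'(p)$. Whether a leaf is pivotal is independent of its own mask and of the mask on the last symbol.

All leaves and $s$ are linear forms in independent uniform bits. By the exchange property of linear span, a masked pivotal leaf is uniform given the visible leaves, and is determined once $s$ is also known. A predictor with delay $d\le n$ cannot see the last symbol when predicting a leaf. It therefore loses at least one bit in expectation on each masked pivotal leaf. The posterior given the whole input loses nothing there when the last symbol is visible. For every mask and every other position, this posterior has expected loss no larger than that of the delayed predictor. Its advantage in the loss (1) is thus at least

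$$
\frac{p(1-p)F'(p)}{pT}\ge\frac{1-p}3\,n^{-1/2-\gamma}. \tag{C.2}
$$

**The network.** It remains to compute this posterior with one bidirectional layer. At position $t$, the forward state stores $t$, $y_t$, and the statuses of the maximal subtrees whose leaves all precede $t$. The backward state stores the corresponding data for the right side, together with $y_T$. There are at most $ML$ such subtrees on each side. Both states can be updated recurrently, because a subtree's status is a function of its children's statuses. They use $O(ML+\log T)=O(\log d)$ bits.

The likelihood of a subtree's visible leaves, as a function of its root bit, is determined up to a constant factor by its status. The two states therefore determine the full posterior at every masked position. Let the readout return this posterior, mixed with the uniform distribution at weight $1/T$ to keep all entries positive. The mixing costs $O(1/T)$, which is negligible compared with (C.2) because $\gamma<1/2$. Since $n\le Md$, the theorem follows. ∎
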